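\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\width}{\mathrm{width}}
\newcommand{\piv}{\mathrm{piv}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\bis}{\mathrel{\underline{\leftrightarrow}}}

\begin{document}

\title{\bf Approximate minimization of action models and the role of introspection}
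\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two action models are equivalent if they update every Kripke model in the same way up to bisimulation. Minimizing the event space under equivalence is known to be computable and PSPACE-hard. We determine how well the minimum $\opt$ can be approximated, for each of the fifteen logics of the modal cube and each fixed number $m$ of agents. The algorithms considered are \emph{atom-polynomial}: their running time is polynomial in the input size and in $2^b$, where $b$ counts the propositions and boxed subformulas of the preconditions.

For the four logics with positive and negative introspection, which include S5 and KD45, we give such an algorithm that returns $O(\opt^m)$ events. For S5, KD45 and K45 its output is exactly optimal, for all agents at once, in the number of views that an agent can have of the action. Unless P${}={}$NP, no atom-polynomial algorithm achieves $o(\opt^m)$, and for the other eleven logics none achieves any function of $\opt$, even with one agent.

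If preconditions may contain common knowledge, the exponent $m$ is optimal for the introspective logics among all exponential-time algorithms, unless EXPTIME${}={}$NEXPTIME. The sharp lower bounds use the 2026 theorems on $d$-to-$1$ games with perfect completeness.
\end{abstract}

\section{Introduction}

Action models describe how communication and observation change knowledge and belief \cite{BMS}. Action models that are not bisimilar may still have the same effect on every Kripke model. Van Eijck, Ruan and Sadzik \cite{ERS} and Sietsma and van Eijck \cite{SE} characterized this equivalence by emulations, and showed that it can be tested on a single canonical Kripke model built from the atoms over the preconditions. Lower bounds on the number of events for a particular family of actions appear in \cite{CS}.

Li \cite{Li} introduced the generalized action emulation and studied the simplification of action models. That paper gives a PSPACE algorithm for minimizing the event space under the propositional action emulation. Under equivalence itself, it proves that minimization is PSPACE-hard and solves it by a search over canonical formulas. It ends by asking for a better concept of simplification than the number of events.

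The PSPACE-hardness in \cite{Li} comes from testing whether a precondition is satisfiable. It leaves open whether an action model can be simplified well once its atoms have been listed, which already suffices to decide equivalence. We therefore allow time polynomial in the input size and in $2^b$, where $b$ is the number of propositions and boxed subformulas in the preconditions. We call such algorithms atom-polynomial, and ask how close they can come to the least number $\opt$ of events of an equivalent model. Fix the number $m$ of agents and a logic of the modal cube. The answer has three parts.
\begin{enumerate}
\item If the agents have both positive and negative introspection (K45, KD45, KB45, S5), an atom-polynomial algorithm achieves $O(\opt^m)$ events (Theorem \ref{ThmAlg}).
\item The exponent is optimal unless P${}={}$NP. For $m\ge2$ and large $k$, it is NP-hard to tell whether an S5 action model with $k^m$ events is equivalent to one with $4k$ events or is already minimal (Theorem \ref{ThmGapS5}).
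\item For the other eleven logics, no atom-polynomial algorithm achieves any function of $\opt$ unless P${}={}$NP. In the setting of \cite{Li}, with arbitrary frames and a single agent, it is NP-hard for each $r\ge2$ to tell whether a model with $2^r$ events is equivalent to one with three events or is already minimal (Theorem \ref{ThmGapK}).
\end{enumerate}
The hard instances have modal depth one and logarithmic $b$, so atom-polynomial time is polynomial time on them. When preconditions may contain common knowledge, the gap in the second part becomes NEXPTIME-hard, and the algorithm of the first part still runs in exponential time (Theorem \ref{ThmCK}).

The algorithm also gives an answer to the closing question of \cite{Li}. Count for each agent the number of different views that the agent can have of the action. Over S5, KD45 and K45, one equivalent model minimizes all these numbers at once. It also minimizes the worst-case number of copies that the update makes of a world, and its preconditions are Boolean combinations of subformulas of the original ones.

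The sharp lower bounds rest on the NP-hardness of $d$-to-$1$ games with perfect completeness, proved in 2026 preprints for $d=4$ by Fei, Minzer and Wang \cite{FMW} and for $d=2$ by OpenAI \cite{OAI}. Either suffices, with $8k$ in place of $4k$ if $d=4$. The weaker conclusion that a polynomial guarantee is possible exactly for the introspective logics (if P${}\ne{}$NP) needs only the earlier theorem of Wrochna and \v{Z}ivn\'y \cite{WZ}.

Several ideas are borrowed. The test on a canonical model is from \cite{ERS,SE}. The link between state minimization and coloring goes back to incompletely specified automata \cite{Pf}. Coloring a vertex by the set of labels around it is the classical argument for arc colorings \cite{HE}, and our multi-agent construction resembles index coding \cite{BBJK}. We also need a gap between strong and weak colorings of hypergraphs. Brakensiek and Guruswami \cite{BG} obtained a sharper gap under their V Label Cover conjecture, and Guruswami and Sandeep \cite{GS}, following \cite{DMR}, derived the case of graphs from $d$-to-$1$ games. We prove the version we need by the junta method of Dinur and Safra \cite{DS}.

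Section \ref{SecPre} collects definitions and cited results. Section \ref{SecAlg} gives the algorithm. Section \ref{SecHyp} proves the hypergraph gap, and Section \ref{SecEnc} turns coloring problems into action models. Section \ref{SecCom} derives the complexity results, and Section \ref{SecCon} discusses what remains open.

\section{Preliminary definitions and results}\label{SecPre}

We write $[n]=\{1,\dots,n\}$. The set of agents is $[m]$ for a fixed $m\ge1$, and the set of propositions is countably infinite.

\begin{definition}[frames and logics]
A frame is a set with binary relations $\to_a$ for $a\in[m]$. Write $R_a(x)=\{y\mid x\to_a y\}$. The modal cube consists of the fifteen classes of frames obtained by imposing on every relation a combination of seriality (D), reflexivity (T), symmetry (B), transitivity (4) and Euclideanity (5). We call these classes logics. A logic is \emph{introspective} if its frames are transitive and Euclidean, that is, if they satisfy
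\begin{equation}\label{EqIntro}
x\to_a y\quad\Longrightarrow\quad R_a(x)=R_a(y).
\end{equation}
The introspective logics are K45, KD45, KB45 and S5. The others are K, KD, KT, K4, KD4, S4, KB, KDB, KTB, K5 and KD5.
\end{definition}

\begin{definition}[models and update]
Formulas are given by $\phi::=\bot\mid p\mid\lnot\phi\mid\phi\lor\phi\mid\square_a\phi$, with the usual abbreviations and semantics. A Kripke model $\cM$ is a frame on a set $W^\cM$ with a valuation and a set of actual worlds. An action model $\cA$ is a frame on a finite nonempty set $E^\cA$ with a precondition $Pre^\cA(x)$ for each event $x$ and a set of actual events. An $L$-model of either kind is one whose frame belongs to $L$.

The worlds of $\cM\otimes\cA$ are the pairs $(w,x)$ with $\cM\vDash_w Pre^\cA(x)$. The pair $(w,x)$ has the valuation of $w$, and is actual iff $w$ and $x$ are. We put $(w,x)\to_a(w',x')$ iff $w\to_a w'$ and $x\to_a x'$.
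\end{definition}

\begin{definition}[equivalence]
A bisimulation is a relation between worlds that preserves valuations (Invariance) and matches every $a$-step on either side by an $a$-step on the other (Zig and Zag). We write $\cM\bis\cM'$ if some bisimulation relates every actual world on either side to an actual world on the other (Zig0 and Zag0).

Write $\cA\equiv_L\cB$ if $\cM\otimes\cA\bis\cM\otimes\cB$ for all Kripke $L$-models $\cM$. For an action $L$-model $\cA$, let $\opt_L(\cA)$ be the least number of events of an action $L$-model $\cB\equiv_L\cA$.
\end{definition}

The relation $\equiv_{\mathrm K}$ is the equivalence studied in \cite{Li}. It implies $\equiv_L$ for every $L$.

\begin{definition}[simplifier]
The \emph{basic formulas} of $\cA$ are the propositions and the subformulas $\square_a\psi$ occurring in its preconditions. Let $b(\cA)$ be their number, and let $\|\cA\|$ be the size of $\cA$. An algorithm is \emph{atom-polynomial} if its running time is polynomial in $\|\cA\|$ and $2^{b(\cA)}$. An \emph{$f$-simplifier} for $L$ is an algorithm that maps each action $L$-model $\cA$ to an action $L$-model $\cB\equiv_L\cA$ with $|E^\cB|\le f(\opt_L(\cA))$.
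\end{definition}

\begin{definition}[views and width]
Let $\view_a(\cA)$ be the number of different sets $R_a(x)$ with $x\in E^\cA$. Let $\width_L(\cA)$ be the largest number of events whose preconditions hold at one world of a Kripke $L$-model.
\end{definition}

In an S5 action model, $\view_a$ is the number of outcomes that agent $a$ can distinguish.

\begin{definition}[$d$-to-$1$ game]
A $d$-to-$1$ game consists of vertex sets $V,U$, alphabets $\Sigma,\Sigma'$, a nonempty multiset of edges $e=(v,u)\in V\times U$, and maps $\pi_e:\Sigma\to\Sigma'$ under which every element has at most $d$ preimages. A labeling $\ell$ of $V$ by $\Sigma$ and of $U$ by $\Sigma'$ satisfies $e$ if $\pi_e(\ell(v))=\ell(u)$. The value of the game is the largest fraction of edges satisfied by a labeling.
\end{definition}

We use the next three results without proof. Hardness always refers to deterministic polynomial-time many-one reductions.

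\begin{proposition}[Theorem 1.6 in \cite{FMW} for $d=4$; Theorem 1.1 in \cite{OAI} for $d=2$]\label{ProGames}
For every $\delta>0$ there are alphabets for which it is NP-hard to distinguish $d$-to-$1$ games of value $1$ from those of value at most $\delta$.
\end{proposition}

\begin{proposition}\label{ProCol}
Let $\chi(X)$ denote the chromatic number of a graph $X$.
\begin{enumerate}
\item For every $n\ge4$, it is NP-hard to distinguish $\chi(X)\le3$ from $\chi(X)\ge n$ (Corollary 1.7 in \cite{FMW}).
\item For every $n\ge4$, it is NP-hard to distinguish $\chi(X)\le n$ from $\chi(X)\ge\binom{n}{\lfloor n/2\rfloor}$ \cite{WZ}.
\end{enumerate}
\end{proposition}

For a function $g:\Omega^\Sigma\to\{0,1\}$ on a finite product probability space, call $i\in\Sigma$ \emph{pivotal} at $\omega$ if $g(\omega)$ can be changed by changing $\omega_i$ alone. Let $\piv_i(g)$ be the probability of this event. It is an upper bound for the usual influence of $i$.

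\begin{proposition}[junta theorem \cite{Fr}; Section 10.3 in \cite{OD}]\label{ProJunta}
For all $\beta,K,\eta>0$ there is an integer $t\ge1$ with the following property. Let $\mu$ give every point of $\Omega$ probability at least $\beta$. If $g:\Omega^\Sigma\to\{0,1\}$ satisfies $\sum_i\piv_i(g)\le K$ under $\mu^\Sigma$, then $g$ agrees, with probability at least $1-\eta$, with a Boolean function of at most $t$ coordinates.
\end{proposition}

\section{Simplify an action model of introspective agents}\label{SecAlg}

In this section $L$ is introspective and $\cA$ is an action $L$-model. A \emph{type} is a truth assignment to the basic formulas of $\cA$. It extends to their Boolean combinations. Let $\tp(w)$ be the type of a world $w$, and let $\chi_t$ be the conjunction of basic formulas and negated basic formulas that describes the type $t$. The first lemma is the standard elimination of types; compare \cite{HM}.

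\begin{lemma}\label{LemAtom}
One can compute in atom-polynomial time a Kripke $L$-model $\cT$, whose worlds are types and are all actual, such that
\begin{enumerate}
\item $\tp(t)=t$ for every world $t$ of $\cT$;
\item for every Kripke $L$-model $\cM$, the map $\tp$ sends worlds of $\cM$ to worlds of $\cT$ and $a$-edges to $a$-edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Call $t$ $a$-truthful if it makes $\psi$ true whenever it makes a basic formula $\square_a\psi$ true. Put $t\to_a t'$ iff $t$ and $t'$ agree on the basic formulas $\square_a\psi$ and $t'$ is $a$-truthful. For KB45 require also that $t$ is $a$-truthful. For S5 retain only the types that are $a$-truthful for all $a$.

Repeatedly delete any $t$ that makes some $\square_a\psi$ false but has no remaining $a$-successor making $\psi$ false. For KD45 also delete any $t$ with no remaining $a$-successor for some $a$. The remaining types form an $L$-frame, and each type prescribes a valuation. Claim 1 follows by induction on formulas.

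If $w\to_a w'$ in an $L$-model, then \eqref{EqIntro} shows that $w$ and $w'$ agree on all formulas $\square_a\psi$ and that $w'\to_a w'$. For KB45 also $w\to_a w$. Hence $\tp(w)\to_a\tp(w')$. By induction on the deletions, no type realized in an $L$-model is deleted. This proves Claim 2.
\end{proof}

Call a bisimulation between updates of $\cT$ \emph{vertical} if it only relates pairs with the same first coordinate. The next lemma is the canonical model test of \cite{ERS,SE}, relativized to $L$.

\begin{lemma}\label{LemPull}
Let the preconditions of $\cB$ be Boolean combinations of basic formulas of $\cA$. If a vertical bisimulation $Z$ witnesses $\cT\otimes\cA\bis\cT\otimes\cB$, then $\cA\equiv_L\cB$.
\end{lemma}
\begin{proof}
Let $\cM$ be a Kripke $L$-model. A precondition of $\cA$ or $\cB$ holds at $w$ iff it holds at $\tp(w)$ in $\cT$. Relate $(w,x)$ to $(w,y)$ iff $Z$ relates $(\tp(w),x)$ to $(\tp(w),y)$. Invariance is immediate.
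\begin{description}
\item[Zig] Let $(w,x)\to_a(w',x')$. Then $(\tp(w),x)\to_a(\tp(w'),x')$. Since $Z$ is vertical, it relates $(\tp(w'),x')$ to some $(\tp(w'),y')$ with $y\to_a y'$. So $(w',y')$ is the required successor of $(w,y)$.
\item[Zig0] If $(w,x)$ is actual, so is $(\tp(w),x)$. Hence $Z$ relates it to some $(\tp(w),y)$ with $y$ actual.
\end{description}
Zag and Zag0 are symmetric.
\end{proof}

\begin{algorithm}
\caption{Simplify an action model over an introspective logic $L$}\label{AlgMain}
\begin{algorithmic}[1]
\Require An action $L$-model $\cA$.
\State Compute $\cT$, and the submodel $\cU$ of $\cT\otimes\cA$ reachable from its actual worlds.
\State Let $\cG$ be the quotient of $\cU$ by its largest vertical bisimulation. A class is actual if it contains an actual world. Let $\tau:\cG\to\cT$ be the first coordinate.
\For{$a\in[m]$}
\State For each successor set $X=R_a(t)$ of $\cT$, let $\mathcal{S}_a(X)\gets\{R_a(g)\mid g\in\cG,\ R_a(\tau(g))=X\}$.
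\State $s_a\gets\max(1,\max_X|\mathcal{S}_a(X)|)$. Number each $\mathcal{S}_a(X)$ injectively by elements of $[s_a]$.
\State For $g\in\cG$, let $\lambda_a(g)$ be the number of $R_a(g)$ in $\mathcal{S}_a(R_a(\tau(g)))$.
\State For $g\in\cG$, let $\varepsilon_a(g)$ be $1$ if $g\to_a g$, and $0$ otherwise.
\EndFor
\State For $g\in\cG$, let $\ell(g)\gets((\lambda_a(g),\varepsilon_a(g))_{a\in[m]},\alpha(g))$, where $\alpha(g)\in\{0,1\}$ is $1$ iff $g$ is actual.
\State $E^\cB\gets\prod_{a}([s_a]\times\{0,1\})\times\{0,1\}$, with coordinates $\lambda_a,\varepsilon_a,\alpha$. For S5 retain only the tuples with all $\varepsilon_a=1$. An event is actual iff $\alpha=1$.
\State Put $y\to_a y'$ iff $\lambda_a(y)=\lambda_a(y')$ and $\varepsilon_a(y')=1$. For KB45 require also $\varepsilon_a(y)=1$.
\State $Pre^\cB(y)\gets\bigvee\{\chi_{\tau(g)}\mid g\in\cG,\ \ell(g)=y\}$.
\State \Return $\cB$.
\end{algorithmic}
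\end{algorithm}

Algorithm \ref{AlgMain} uses two properties of $\cG$. First, $\cG$ satisfies \eqref{EqIntro}, and it is symmetric for KB45 and reflexive for S5. Indeed, these conditions pass from $\cT$ and $\cA$ to $\cU$. They then pass to $\cG$, because $R_a([u])=\{[u']\mid u\to_a u'\}$. Second, a bisimulation on $\cG$ that preserves $\tau$ only relates equal elements, because its preimage in $\cU$ is a vertical bisimulation.

\begin{lemma}\label{LemCorrect}
The model $\cB$ returned by Algorithm \ref{AlgMain} is an action $L$-model, and $\cA\equiv_L\cB$.
\end{lemma}
\begin{proof}
The relations of $\cB$ satisfy \eqref{EqIntro}. They are serial unless $L$ is KB45, symmetric for KB45, and reflexive for S5. We show that $g\mapsto(\tau(g),\ell(g))$ is an isomorphism from $\cG$ onto $\cT\otimes\cB$. Lemma \ref{LemPull} then applies.

The map is onto by the definition of $Pre^\cB$, and it respects valuations and actual worlds. If $g$ and $g'$ have the same image, then $R_a(g)=R_a(g')$ for all $a$. The identity together with $(g,g')$ is then a bisimulation preserving $\tau$, so $g=g'$.

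Let $g\to_a g'$. Then $\tau(g)\to_a\tau(g')$. By \eqref{EqIntro}, $R_a(\tau(g))=R_a(\tau(g'))$ and $g'\in R_a(g)=R_a(g')$. Hence $\lambda_a(g)=\lambda_a(g')$ and $\varepsilon_a(g')=1$. For KB45, symmetry and transitivity also give $\varepsilon_a(g)=1$. Thus $\ell(g)\to_a\ell(g')$.

Conversely, let $\tau(g)\to_a\tau(g')$ and $\ell(g)\to_a\ell(g')$. By \eqref{EqIntro} in $\cT$, the sets $R_a(g)$ and $R_a(g')$ belong to the same family $\mathcal{S}_a(X)$. They have the same number, so they are equal. Since $\varepsilon_a(g')=1$, we get $g'\in R_a(g')=R_a(g)$.
\end{proof}

\begin{lemma}\label{LemLower}
Let $\cC\equiv_L\cA$ be any action model. Then $s_a\le\view_a(\cC)$ for all $a$, and $\width_L(\cB)\le\width_L(\cC)$.
\end{lemma}
\begin{proof}
Give each world of $\cT$ its own proposition not occurring in $\cA$, and call the result $\cT^+$. A bisimulation witnessing $\cT^+\otimes\cA\bis\cT^+\otimes\cC$ must be vertical. It induces a bisimulation $Z$ between $\cG$, with the new valuation, and $\cT^+\otimes\cC$. By Zig0 and Zig, every $g\in\cG$ has a $Z$-partner $(\tau(g),y(g))$. No world is a partner of two different elements of $\cG$, since composing $Z$ with its converse gives a bisimulation on $\cG$ preserving $\tau$.

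In particular, $y$ is injective on each set $\tau^{-1}(t)$. Exactly $|\tau^{-1}(t)|$ events of $\cB$ have a true precondition at a world of type $t$. This gives the bound on the width.

By Zig, Zag and the uniqueness just shown, $R_a(g)$ is the set of elements of $\cG$ with a partner in $R_a(\tau(g),y(g))$. The latter set is determined by $R_a(\tau(g))$ and $R_a(y(g))$. Hence $|\mathcal{S}_a(X)|\le\view_a(\cC)$ for every $X$.
\end{proof}

\begin{theorem}\label{ThmAlg}
Let $L$ be introspective. Algorithm \ref{AlgMain} is atom-polynomial and returns an action $L$-model $\cB\equiv_L\cA$ with
\[
|E^\cB|\le 2^{m+1}\opt_L(\cA)^m,\qquad\text{and}\qquad |E^\cB|\le2\,\opt_L(\cA)^m\quad\text{for S5}.
\]
Its preconditions are Boolean combinations of basic formulas of $\cA$. Among all action models equivalent to $\cA$ over $L$, it has the least width. If $L$ is S5, KD45 or K45, it also has the least value of $\view_a$ for every agent $a$.
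\end{theorem}
\begin{proof}
Equivalence is Lemma \ref{LemCorrect}. Since $\view_a(\cC)\le|E^\cC|$, Lemma \ref{LemLower} gives $s_a\le\opt_L(\cA)$, and the bounds on $|E^\cB|$ follow. For the three logics named, $\view_a(\cB)=s_a$. So the optimality claims also follow from Lemma \ref{LemLower}. The model $\cU$ has at most $2^{b(\cA)}|E^\cA|$ worlds, and its quotient is computed by partition refinement \cite{PT}. As $m$ is fixed, every step is atom-polynomial.
\end{proof}

\begin{corollary}
Over S5, KD45 or K45, every action $L$-model is equivalent to one that simultaneously has the least modal depth, the least width, and the least number of views for every agent, among all equivalent action $L$-models.
\end{corollary}
\begin{proof}
Apply Algorithm \ref{AlgMain} to an equivalent action $L$-model of least modal depth.
\end{proof}

\section{Strong and weak colorings of hypergraphs}\label{SecHyp}

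\begin{definition}
A $k$-hypergraph is a finite vertex set with a nonempty set $\cE$ of $k$-tuples of vertices, called hyperedges. Write $e[i]$ for the $i$th entry of $e$. A coloring of the vertices is \emph{strong} if the entries of every hyperedge get $k$ different colors. It is \emph{weak} if no hyperedge is monochromatic.
\end{definition}

Fix $d,k\ge2$ and $q\ge1$, and put $c=2dk$. Let $\pi_1,\dots,\pi_k:\Sigma\to\Sigma'$ be maps under which every element has at most $d$ preimages. Call $x^1,\dots,x^k\in[c]^\Sigma$ \emph{compatible} for these maps if
\[
x^j_i\ne x^{j'}_{i'}\qquad\text{whenever } j\ne j'\text{ and }\pi_j(i)=\pi_{j'}(i').
\]

\begin{lemma}\label{LemList}
There is a number $M$, depending only on $d,k,q$, with the following property. To each $F\subset[c]^\Sigma$ of density at least $1/q$ one can assign a nonempty set $\Lambda(F)\subset\Sigma$ of size at most $M$ so that, whenever the sets $\pi_j(\Lambda(F_j))$ for $j\in[k]$ are pairwise disjoint, there are compatible points $x^1\in F_1,\dots,x^k\in F_k$.
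\end{lemma}
\begin{proof}
Put $\beta=1/(3c^2)$ and $\eta=1/(4qk)$. Take $t$ from Proposition \ref{ProJunta} for $\beta$, $K=3c^2$ and $\eta$. Put
\[
h=dkt,\qquad\vartheta=\frac{\beta^h}{4kh},\qquad M=t+\frac{3c^2}{\vartheta}.
\]

\emph{Step 1: the lists.} Let $\Omega=[c]\times[c]\times\{0,1\}$. Under $\mu_p$ the two colors are uniform, the bit is $1$ with probability $p$, and all three are independent. Put $S(x,y,0)=\{x\}$ and $S(x,y,1)=\{x,y\}$. Define $g:\Omega^\Sigma\to\{0,1\}$ by
\[
g(\omega)=1\quad\Longleftrightarrow\quad F\cap\prod_{i\in\Sigma}S(\omega_i)\ne\emptyset,
\]
and let $P(p)$ be the probability that $g=1$ under $\mu_p^\Sigma$. The first colors form a uniform point of $[c]^\Sigma$, so $P(p)\ge1/q$.

Fix all coordinates except $i$. There is then a set $D\subset[c]$ such that $g=1$ iff $S(\omega_i)$ meets $D$. Put $\rho=|D|/c$. Changing the $i$th bit from $0$ to $1$ raises the probability of $g=1$ by $\rho(1-\rho)$. The coordinate $i$ is pivotal iff $0<\rho<1$, and in that case $\rho(1-\rho)\ge1/c^2$. Differentiating $P$ one coordinate at a time gives
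\[
\sum_i\piv_i(g)\le c^2P'(p).
\]
By the mean value theorem, $P'(p)\le3$ for some $p\in[1/3,2/3]$. Fix this $p$. Every point of $\Omega$ has probability at least $\beta$. So Proposition \ref{ProJunta} gives a Boolean function $\tilde g$, depending only on a nonempty set $J$ of at most $t$ coordinates, with $\Pr[g\ne\tilde g]\le\eta$. As $\Pr[\tilde g=1]\ge1/q-\eta\ge1/(2q)$, we have
\begin{equation}\label{EqJunta}
\Pr[g=0\mid\tilde g=1]\le2q\eta=\frac1{2k}.
\end{equation}
Put $\Lambda(F)=J\cup\{i\mid\piv_i(g)>\vartheta\}$. This set has at most $M$ elements.

\emph{Step 2: fixing finitely many coordinates.} Now take $F_j$ and $\pi_j$ as in the statement, with the corresponding $g_j$, $\tilde g_j$, $p_j$ and $J_j$. Say that $j$ \emph{owns} the elements of $\pi_j(J_j)$. By disjointness no element of $\Sigma'$ has two owners. Let $O$ be the set of owned elements, and put
\[
K_j=\pi_j^{-1}(O),\qquad J_j'=\pi_j^{-1}(\pi_j(J_j))\subset K_j.
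\]
Then $|K_j|\le h$. For $z\in\Omega^{K_j}$, let $\varphi_j(z)$ be the probability that $g_j=0$ given that $\omega$ agrees with $z$ on $K_j$. Since $\tilde g_j$ depends only on coordinates in $K_j$, \eqref{EqJunta} provides a point $\bar z^j$ with $\varphi_j(\bar z^j)\le1/(2k)$.

If $i\in K_j\setminus J_j'$, then $\pi_j(i)$ has an owner other than $j$. Hence $i\notin\Lambda(F_j)$, and so $\piv_i(g_j)\le\vartheta$. Every $z$ has probability at least $\beta^h$. Therefore changing $z_i$ changes $\varphi_j(z)$ by at most $\beta^{-h}\vartheta$. It follows that every $z$ agreeing with $\bar z^j$ on $J_j'$ satisfies
\begin{equation}\label{EqFail}
\varphi_j(z)\le\frac1{2k}+h\beta^{-h}\vartheta<\frac1k.
\end{equation}

\emph{Step 3: a coupling.} We construct random $\omega^1,\dots,\omega^k\in\Omega^\Sigma$, independently for each $\sigma\in\Sigma'$. The aim is that the colors occurring in $\omega^j$ on $\pi_j^{-1}(\sigma)$ form disjoint sets for different $j$.

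Suppose $j$ owns $\sigma$. Let $\omega^j$ agree with $\bar z^j$ on $\pi_j^{-1}(\sigma)$. This uses at most $2d$ colors. Give each $j'\ne j$ its own unused color $x$, and put $\omega^{j'}_i=(x,x,0)$ on $\pi_{j'}^{-1}(\sigma)$. These choices involve no randomness.

Suppose $\sigma$ has no owner. For each $j$, sample the coordinates in $\pi_j^{-1}(\sigma)$ independently from $\mu_{p_j}$. Split $[c]$ into $k$ groups of size $2d$, and apply to the $j$th sample a permutation of $[c]$ that moves its colors into the $j$th group. Then apply one uniformly random permutation of $[c]$ to all $k$ samples. The color sets are now disjoint. The total permutation applied to the $j$th sample is uniform and independent of that sample, so the law of the sample is unchanged.

Thus $\omega^j$ has the law $\mu_{p_j}^\Sigma$ conditioned on a fixed value on $K_j$, and this value agrees with $\bar z^j$ on $J_j'$. By \eqref{EqFail} and the union bound, some outcome has $g_j(\omega^j)=1$ for all $j$. Any points $x^j\in F_j\cap\prod_iS(\omega^j_i)$ are then compatible.
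\end{proof}

\begin{theorem}\label{ThmHyp}
For all $k\ge2$ and $q\ge4k$, it is NP-hard to distinguish $k$-hypergraphs with a strong $4k$-coloring from those with no weak $q$-coloring.
\end{theorem}
\begin{proof}
Apply Proposition \ref{ProGames} with $d=2$ and $\delta<1/(qkM^2)$. Then $c=4k$. Given a game, take the vertex set $V\times[c]^\Sigma$. Make $((v_1,x^1),\dots,(v_k,x^k))$ a hyperedge if there are a vertex $u\in U$ and edges $e_j=(v_j,u)$ such that $x^1,\dots,x^k$ are compatible for $\pi_{e_1},\dots,\pi_{e_k}$. Since $k$ and $\Sigma$ are fixed, this takes polynomial time.

If a labeling $\ell$ satisfies every edge, color $(v,x)$ by $x_{\ell(v)}$. In a hyperedge all the values $\pi_{e_j}(\ell(v_j))$ equal $\ell(u)$. So this coloring is strong.

Conversely, take a weak $q$-coloring. For $v\in V$, choose a most frequent color on $\{v\}\times[c]^\Sigma$ and call it the color of $v$. Let $F_v\subset[c]^\Sigma$ be its color class. Give an edge $e=(v,u)$ the color of $v$ and the list $\pi_e(\Lambda(F_v))$.

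For each $u$ and each color, choose a maximal family of edges at $u$ of that color with pairwise disjoint lists. It has fewer than $k$ members, since otherwise Lemma \ref{LemList} would give a monochromatic hyperedge. Let $\Lambda_u$ be the union of the lists in these families. Then $|\Lambda_u|\le qkM$, and by maximality $\Lambda_u$ meets the list of every edge at $u$.

Label each $v$ uniformly from $\Lambda(F_v)$ and each nonisolated $u$ uniformly from $\Lambda_u$. Every edge is satisfied with probability at least $1/(qkM^2)>\delta$. So the game has value greater than $\delta$.
\end{proof}

With $d=4$, the same proof gives the theorem with $8k$ in place of $4k$.

\section{Encode coloring problems in action models}\label{SecEnc}

\begin{definition}[pattern]
A \emph{pattern} is a finite Kripke model $\cN$ whose worlds are all actual and have pairwise different valuations on a finite set of propositions. Let $\chi_n$ be the conjunction of literals over this set that describes the world $n$. A \emph{guard} for $\cN$ is a formula $\gamma$, true throughout $\cN$, such that in every Kripke model
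\[
w\vDash\gamma\land\chi_n,\quad w\to_a w',\quad w'\vDash\chi_{n'}\qquad\Longrightarrow\qquad n\to_a n'.
\]
For a finite frame $F$ and a map $f:W^\cN\to F$, let $\cA(F,f)$ be the action model on $F$ in which all events are actual and
\[
Pre(x)=\gamma\land\bigvee_{f(n)=x}\chi_n.
\]
We say that $f$ \emph{keeps} an edge $n\to_a n'$ of $\cN$ if $f(n)\to_a f(n')$.
\end{definition}

\begin{lemma}\label{LemPattern}
\begin{enumerate}
\item If $f$ and $f'$ keep the same edges, then $\cA(F,f)\equiv_{\mathrm K}\cA(F',f')$.
\item Let $\cB$ be any action model with $\cN\otimes\cA(F,f)\bis\cN\otimes\cB$. Then there is a map $y:W^\cN\to E^\cB$ with the following property. If $y(n)=y(n')$, $n\to_a n''$ and $n'\to_a n''$, then $f$ keeps both of these edges or neither.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $\cM$ be a Kripke model. Both updates make exactly one copy of each world satisfying some $\gamma\land\chi_n$, and delete the other worlds. By the guard, an edge of $\cM$ between surviving worlds corresponds to an edge of $\cN$. It survives iff that edge is kept. So the two updates are isomorphic.

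2. The model $\cN\otimes\cA(F,f)$ is $\cN$ with only the kept edges. The valuations are different, so by Zig0 each $n$ is bisimilar to some $(n,y(n))$. By Zig and Zag, an edge $n\to_a n''$ is kept iff $(n,y(n))$ has an $a$-successor with first coordinate $n''$. This holds iff some event in $R_a(y(n))$ has a precondition true at $n''$. That condition depends on $n$ only through $y(n)$.
\end{proof}

In the first construction, each agent knows a hyperedge containing the current vertex and observes the position of the vertex in it. A strong coloring lets one public observation replace all these private ones.

\begin{lemma}\label{LemS5}
Fix $m\ge1$ and $k\ge2$, and put $q=2^{m2^{k^m}}$. From a $k$-hypergraph $H$ one can compute in polynomial time an action S5-model $\cA$ with $k^m$ events, modal depth at most one and $b(\cA)=O(\log\|\cA\|)$, such that for every logic $L$:
\begin{enumerate}
\item if $H$ has a strong $c$-coloring, then $\opt_L(\cA)\le c$;
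\item if $H$ has no weak $q$-coloring, then every action model $\cB\equiv_L\cA$ has at least $k^m$ events.
\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{state} is a tuple $s=(e_a,i_a)_{a\in[m]}\in(\cE\times[k])^m$ with $e_1[i_1]=\dots=e_m[i_m]$. Call this common vertex $v(s)$. The worlds of $\cN$ are the states, and $s\to_a s'$ iff $e_a=e_a'$. This is an S5 frame. Code $e_a$ in binary by a block $P_a$ of propositions, and code $i_a$ by another block. Then
\[
\gamma=\bigwedge_{a\in[m]}\ \bigwedge_{p\in P_a}\big((p\to\square_a p)\land(\lnot p\to\square_a\lnot p)\big)
\]
is a guard. Let $F=[k]^m$, where two tuples are $a$-related iff their $a$th entries agree. Put $f(s)=(i_1,\dots,i_m)$ and $\cA=\cA(F,f)$. There are $O(1+\log|\cE|)$ basic formulas, and $\|\cA\|\ge|\cE|$.

1. Let $\kappa$ be a strong $c$-coloring. Give $F'=[c]$ the identity relations, and put $f'(s)=\kappa(v(s))$. If $e_a=e'_a$, then $i_a=i'_a$ iff $\kappa(v(s))=\kappa(v(s'))$. So $f$ and $f'$ keep the same edges. The frame $F'$ belongs to every logic, and Lemma \ref{LemPattern} applies.

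2. Suppose $\cB\equiv_L\cA$ and $|E^\cB|<k^m$. As $\cN$ is an $L$-model, Lemma \ref{LemPattern} provides a map $y$. Put
\[
Y_a(e,i)=\{y(s)\mid s\text{ is a state with }e_a=e\text{ and }i_a=i\}.
\]
For fixed $a$ and $e$, the sets $Y_a(e,1),\dots,Y_a(e,k)$ are pairwise disjoint. Indeed, let $y(s)=y(s')$ and $e_a=e'_a$. Since $f$ keeps $s\to_a s$, it keeps $s'\to_a s$. Hence $i_a=i_a'$.

For a vertex $v$, put $\cY_a(v)=\{Y_a(e,i)\mid e[i]=v\}$. Color $v$ by $(\cY_1(v),\dots,\cY_m(v))$. This uses at most $q$ colors, so some hyperedge $e$ is monochromatic. Put $v=e[1]$.

Fix any $(j_1,\dots,j_m)\in[k]^m$. For each $a$ we have $Y_a(e,j_a)\in\cY_a(e[j_a])=\cY_a(v)$. Hence $Y_a(e,j_a)=Y_a(e_a,i_a)$ for some pair with $e_a[i_a]=v$. These $m$ pairs form a state $s$, and
\[
y(s)\in Y_1(e,j_1)\cap\dots\cap Y_m(e,j_m).
\]
So all $k^m$ such intersections are nonempty. They are pairwise disjoint subsets of $E^\cB$, a contradiction.
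\end{proof}

Without introspection, the successor sets of a single agent may overlap freely. The second construction uses this freedom. Its lower bound is the usual argument for coloring a product with a complete graph \cite{BEL}.

\begin{lemma}\label{LemK}
Fix $m\ge1$, $r\ge2$ and a logic $L$ that is not introspective. From a nonempty graph $X$ without isolated vertices one can compute in polynomial time an action $L$-model $\cA$ with modal depth one and $b(\cA)=O(\log\|\cA\|)$, such that every action model $\cB\equiv_L\cA$ has at least $\min(\chi(X),2^r)$ events. Moreover:
\begin{enumerate}
\item if $L$ is not K5 or KD5, then $\cA$ has $2^r$ events and $\opt_L(\cA)\le\chi(X)$;
\item if $L$ is K5 or KD5, then $\cA$ has $2^r+r+1$ events and $\opt_L(\cA)\le2\chi(X)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The pattern has \emph{roots} $(v,I)$, where $v$ is a vertex and $I\subset[r]$, and \emph{leaves} $(u_0,u_1,j)$, where $u_0$ and $u_1$ are adjacent and $j\in[r]$. The root $(v,I)$ \emph{meets} the leaf $(u_0,u_1,j)$ if
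\[
(j\in I\text{ and }v=u_1)\qquad\text{or}\qquad(j\notin I\text{ and }v=u_0).
\]
Every root meets some leaf. In all frames below, agents other than $1$ have the identity relation. Let $\kappa$ be a proper coloring of $X$ with $c=\chi(X)$ colors. We define the relation of agent $1$ in $\cN$, together with $F,f,F',f'$, in three cases.
\begin{description}
\item[K, KD, KT, K4, KD4, S4] The relation in $\cN$ is the reflexive closure of meeting, directed from roots to leaves. Let $F=2^{[r]}$, with $I\to_1I'$ iff $I'\subset I$. The map $f$ sends $(v,I)$ to $I$ and $(u_0,u_1,j)$ to $\{j\}$. Let $F'=[c]$ with the identity relation. The map $f'$ sends $(v,I)$ to $\kappa(v)$ and $(u_0,u_1,j)$ to $\kappa(u_1)$. All three frames are preorders.
\item[KB, KDB, KTB] The relation in $\cN$ is the reflexive and symmetric closure of meeting. In $F=2^{[r]}$, put $I\to_1I'$ iff $I=I'$ or $I\cap I'\ne\emptyset$. Take $f,F',f'$ as before. All three frames are reflexive and symmetric.
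\item[K5, KD5] The relation in $\cN$ consists of meeting and all pairs of leaves. Let $F$ be the disjoint union of $2^{[r]}$ and $\{0,\dots,r\}$. Put $I\to_1j$ iff $j\in I\cup\{0\}$, and $j\to_1j'$ for all $j,j'$. The map $f$ sends $(v,I)$ to $I$ and $(u_0,u_1,j)$ to $j$. Let $F'=[c]\times\{0,1\}$, with $(x,0)\to_1(x,1)$ and $(x,1)\to_1(x',1)$ for all $x,x'$. The map $f'$ sends $(v,I)$ to $(\kappa(v),0)$ and $(u_0,u_1,j)$ to $(\kappa(u_1),1)$. All three frames are serial and Euclidean.
\end{description}
In each case, $f$ keeps an edge between $(v,I)$ and $(u_0,u_1,j)$ iff $j\in I$. So does $f'$, because $\kappa(u_0)\ne\kappa(u_1)$. Both maps keep all other edges.

It remains to give the valuation and a guard. Call $I$ the sort of $(v,I)$ and $j$ the sort of $(u_0,u_1,j)$. Use one proposition for each sort and two blocks $Q_0,Q_1$ coding vertices. A leaf has $u_0$ in $Q_0$ and $u_1$ in $Q_1$. A root has $v$ in both. For each agent $a$ and each pair of sorts $\sigma,\sigma'$, one of the following holds.
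\begin{itemize}
\item There are no $a$-edges from sort $\sigma$ to sort $\sigma'$. Take the formula $\sigma\to\square_a\lnot\sigma'$.
\item These edges are exactly the pairs that agree on a set $Q\in\{\emptyset,Q_0,Q_1,Q_0\cup Q_1\}$. Take the formulas $(\sigma\land l)\to\square_a(\sigma'\to l)$ for all literals $l$ over $Q$.
\end{itemize}
The conjunction of these formulas is a guard with logarithmically many basic formulas. Put $\cA=\cA(F,f)$. Lemma \ref{LemPattern} gives the upper bounds.

Now let $\cB\equiv_L\cA$ have fewer than $2^r$ events, and take $y$ from Lemma \ref{LemPattern}. Let $u,v$ be adjacent and $I\ne I'$. By symmetry, assume that there is $j\in I\setminus I'$. Both $(u,I)$ and $(v,I')$ meet the leaf $(v,u,j)$, and only the first of these edges is kept. Hence $y(u,I)\ne y(v,I')$.

For each $v$, some event $\kappa'(v)$ equals $y(v,I)$ for two different sets $I$. If adjacent vertices $u,v$ had $\kappa'(u)=\kappa'(v)$, we could choose $I\ne I'$ with $y(u,I)=y(v,I')$, which is impossible. So $\kappa'$ is a proper coloring, and $|E^\cB|\ge\chi(X)$.
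\end{proof}

\section{The complexities of approximate minimization}\label{SecCom}

\begin{theorem}\label{ThmGapS5}
Let $m\ge2$ and $4k<k^m$, and let $L$ be any logic of the cube. For action S5-models $\cA$ with $k^m$ events, modal depth at most one and $b(\cA)=O(\log\|\cA\|)$, it is NP-hard to distinguish $\opt_L(\cA)\le4k$ from $\opt_L(\cA)=k^m$.
\end{theorem}
\begin{proof}
Combine Theorem \ref{ThmHyp} with Lemma \ref{LemS5}.
\end{proof}

\begin{theorem}\label{ThmGapK}
Let $m\ge1$ and $r\ge2$, and let $L$ be a logic of the cube that is not introspective. Consider action $L$-models $\cA$ with modal depth one and $b(\cA)=O(\log\|\cA\|)$.
\begin{enumerate}
\item If $L$ is not K5 or KD5, it is NP-hard to distinguish $\opt_L(\cA)\le3$ from $\opt_L(\cA)=2^r$, for models with $2^r$ events.
\item If $L$ is K5 or KD5 and $r\ge3$, it is NP-hard to distinguish $\opt_L(\cA)\le6$ from $\opt_L(\cA)\ge2^r$, for models with $2^r+r+1$ events.
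\end{enumerate}
\end{theorem}
\begin{proof}
Combine the first part of Proposition \ref{ProCol}, for $n=2^r$, with Lemma \ref{LemK}.
\end{proof}

\begin{theorem}\label{ThmMain}
Assume P${}\ne{}$NP. Fix $m\ge1$ and a logic $L$ of the cube.
\begin{enumerate}
\item If $L$ is introspective, it has an atom-polynomial $f$-simplifier with $f(n)=O(n^m)$, and none with $f(n)=o(n^m)$.
\item If $L$ is not introspective, it has no atom-polynomial $f$-simplifier for any function $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithm is given by Theorem \ref{ThmAlg}. Let $f(n)=o(n^m)$. For $m=1$, Lemma \ref{LemS5} gives models with $\opt_L=k$ for every $k\ge2$, so no $f$-simplifier exists. For $m\ge2$, choose $k$ with $4k<k^m$ and $\max_{n\le4k}f(n)<k^m$. On the instances of Theorem \ref{ThmGapS5}, an atom-polynomial $f$-simplifier runs in polynomial time. It returns fewer than $k^m$ events exactly in the first case, so P${}={}$NP.

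For the second claim, choose $r\ge3$ with $2^r>\max_{n\le6}f(n)$, and argue in the same way with Theorem \ref{ThmGapK}.
\end{proof}

\begin{remark}
The second part of Proposition \ref{ProCol}, for $n=2r$, and Lemma \ref{LemK} show that it is NP-hard to distinguish $\opt_L\le4r$ from $\opt_L\ge2^r$ for large $r$ and non-introspective $L$. So, if P${}\ne{}$NP, an atom-polynomial simplifier with a polynomial $f$ exists iff $L$ is introspective. This conclusion does not use \cite{FMW,OAI}.
\end{remark}

We finally allow common knowledge in the preconditions of all action models, as in \cite{BMS}. Let $\mathsf{C}\psi$ hold at $w$ iff $\psi$ holds at every world reachable from $w$ in zero or more steps of arbitrary agents. Exponential time means time $2^{\mathrm{poly}(\|\cA\|)}$.

\begin{theorem}\label{ThmCK}
Allow $\mathsf{C}$ in preconditions, and let $L$ be introspective.
\begin{enumerate}
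\item There is an exponential-time $f$-simplifier for $L$ with $f(n)=2^{m+1}n^m$.
\item For $m\ge2$ and $4k<k^m$, it is NEXPTIME-hard to distinguish $\opt_L(\cA)\le4k$ from $\opt_L(\cA)=k^m$, for action S5-models with $k^m$ events.
\end{enumerate}
Hence no exponential-time simplifier achieves $f(n)=o(n^m)$, unless EXPTIME${}={}$NEXPTIME.
\end{theorem}
\begin{proof}
1. Only Lemma \ref{LemAtom} needs a change. For each subformula $\mathsf{C}\psi$, count $\mathsf{C}\psi$ and all $\square_a\mathsf{C}\psi$ as basic. Discard the types in which $\mathsf{C}\psi$ is true but $\psi$ or some $\square_a\mathsf{C}\psi$ is false. During the elimination, also delete $t$ if it makes $\mathsf{C}\psi$ false and no type making $\psi$ false is reachable from $t$ through remaining types. These rules supply the case of $\mathsf{C}$ in the induction for Claim 1. They delete no realized type, since $\tp$ sends paths to paths. The number of basic formulas is $O(\|\cA\|)$.

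2. Take a language in NEXPTIME and an input $z$. By padding and Theorem \ref{ThmHyp}, one can compute in exponential time a $k$-hypergraph $H_z$ as follows. It has a strong $4k$-coloring if $z$ is in the language. Otherwise it has no weak $q$-coloring, with $q$ as in Lemma \ref{LemS5}. Code vertices by strings of polynomial length, and code a hyperedge by concatenating its entries. Whether $e$ is a hyperedge of $H_z$ can be decided in exponential time. By \cite{CKS}, it is decided by an alternating machine that uses polynomial space and halts on all branches. We may assume that each nonhalting configuration has two successors.

\emph{The formulas.} Take blocks $X_1,X_2$ of propositions coding configurations, and propositions $turn_1,turn_2$. There are Boolean formulas of polynomial size with the following meanings. The formulas $acc$, $univ$ and $exist$ say that a configuration is halting and accepting, universal, or existential. The formula $next_i(X,X')$ says that $X'$ is the $i$th successor of $X$. The formula $init(P,X)$ says that $X$ is the initial configuration for $z$ and the tuple coded by $P$. For $a\in\{1,2\}$ and $i\in\{0,1\}$, put
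\begin{align*}
keep_a&=\bigwedge_{l\text{ a literal over }X_a}(l\to\square_a l),\\
step_{a,i}&=\lozenge_a\big(turn_{3-a}\land next_i(X_a,X_{3-a})\big),\\
go_a&=acc(X_a)\lor\big(univ(X_a)\land step_{a,0}\land step_{a,1}\big)\lor\big(exist(X_a)\land(step_{a,0}\lor step_{a,1})\big),\\
\theta&=\bigwedge_{a\in\{1,2\}}\big(turn_a\to(keep_a\land go_a)\big).
\end{align*}
Suppose $\mathsf{C}\theta\land turn_a$ holds at a world of some Kripke model, and $X_a$ there codes a configuration of a computation. By induction on the height of its computation tree, the machine accepts from that configuration.

Take the blocks $P_a$, the position blocks and the guard $\gamma$ of Lemma \ref{LemS5}, using the present coding of hyperedges. Let $wf$ be a Boolean formula of polynomial size saying that all $i_a$ lie in $[k]$ and that $e_1[i_1]=\dots=e_m[i_m]$. Put $\bar a=2$ for $a=1$ and $\bar a=1$ otherwise, and define
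\[
\nu=\lnot turn_1\land\lnot turn_2\land wf\land\gamma\land\mathsf{C}\theta\land\bigwedge_{a\in[m]}\lozenge_a\big(turn_{\bar a}\land init(P_a,X_{\bar a})\big).
\]
Let $\cA$ have the frame $[k]^m$ of Lemma \ref{LemS5}, with all events actual. The precondition of $(i_1,\dots,i_m)$ says that $\nu$ holds and that the position blocks code $i_1,\dots,i_m$. This model is computable from $z$ in polynomial time.

\emph{Upper bound.} If $\nu$ holds at a world, then $\gamma$ carries the value of $P_a$ to the witness of the $a$th diamond. So the machine accepts each $e_a$, and the world codes a state of $H_z$. Thus $\cA$ is, up to equivalent preconditions, the model of Lemma \ref{LemS5} with $\nu$ in place of $\gamma$. Since $\nu$ implies $\gamma$, the proof of the first part of Lemma \ref{LemPattern} applies. A strong $4k$-coloring therefore gives $\opt_L(\cA)\le4k$.

\emph{Lower bound.} Start from the pattern $\cN$ of states of $H_z$, with $turn_1$ and $turn_2$ false, and add nonactual worlds as follows. For each agent $a$ and hyperedge $e$, add one world to the $a$-class of the states with $e_a=e$. It has $e$ in $P_a$, satisfies $turn_{\bar a}$, and has the initial configuration for $e$ in $X_{\bar a}$.

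Below this world, attach an accepting computation tree. Suppose an added world satisfies $turn_j$ and has the configuration $\xi$ in $X_j$. For each child $\xi'$ of $\xi$ in the tree, put a new world into its $j$-class. The new world has $\xi$ in $X_j$, has $\xi'$ in $X_{3-j}$, and satisfies $turn_{3-j}$. All unspecified propositions are false, and all unspecified classes are singletons.

The result is an S5 model in which $\theta$ holds everywhere and $\nu$ holds exactly at the states. Its update by $\cA$ consists of the states with the kept edges. No other world has the valuation of a state. So the proof of the second part of Lemma \ref{LemPattern} gives a map $y$ on the states with the same property as before. If $H_z$ has no weak $q$-coloring, the argument of Lemma \ref{LemS5} now gives $\opt_L(\cA)=k^m$.

The last assertion follows as in Theorem \ref{ThmMain}.
\end{proof}

\section{Conclusion and Discussion}\label{SecCon}

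If P${}\ne{}$NP, introspection decides whether action models can be approximately minimized in atom-polynomial time. For $m$ introspective agents the best guarantee has order $\opt^m$. For every other logic of the cube there is no guarantee in terms of $\opt$.

The proofs also explain the exponent. Under introspection, the views of one agent fall into separate families, each of which can be numbered on its own. The hard task is to align the numberings of different agents so that few combinations occur. Theorem \ref{ThmGapS5} shows that, in the worst case, an efficient algorithm must accept all combinations. For S5, KD45 and K45, this makes the numbers of views a natural target for simplification: they have a simultaneous minimum, it can be computed in atom-polynomial time, and it determines the least number of events up to a polynomial.

Three questions remain. For the language without common knowledge, our lower bounds concern atom-polynomial algorithms, and we have not excluded better guarantees in time exponential in the whole input. The preconditions returned by Algorithm \ref{AlgMain} contain no new basic formulas, but they can be exponentially longer than the input, and we do not know whether this can be avoided. Finally, the constants in the upper and lower bounds differ by a factor that depends on $m$.

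\begin{thebibliography}{99}
\bibitem{BMS} A. Baltag, L. S. Moss and S. Solecki. The logic of public announcements, common knowledge, and private suspicions. In \emph{Proc. TARK}, 1998.
\bibitem{ERS} J. van Eijck, J. Ruan and T. Sadzik. Action emulation. \emph{Synthese}, 185:131--151, 2012.
\bibitem{SE} F. Sietsma and J. van Eijck. Action emulation between canonical models. \emph{Journal of Philosophical Logic}, 42:905--925, 2013.
\bibitem{CS} T. Charrier and F. Schwarzentruber. A succinct language for dynamic epistemic logic. In \emph{Proc. AAMAS}, 2017.
\bibitem{Li} J. Li. Determination of action model equivalence and simplification of action model. arXiv:2207.03669, 2022.
\bibitem{FMW} Y. Fei, D. Minzer and S. Wang. On the hardness of 4-to-1 games with perfect completeness. arXiv:2610.12378, 2026.
\bibitem{OAI} OpenAI. Perfect completeness for 2-to-1 games. Preprint, github.com/openai/math, September 2026.
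\bibitem{WZ} M. Wrochna and S. \v{Z}ivn\'y. Improved hardness for $H$-colourings of $G$-colourable graphs. In \emph{Proc. SODA}, 2020.
\bibitem{Pf} C. P. Pfleeger. State reduction in incompletely specified finite-state machines. \emph{IEEE Transactions on Computers}, C-22:1099--1102, 1973.
\bibitem{HE} C. C. Harner and R. C. Entringer. Arc colorings of digraphs. \emph{Journal of Combinatorial Theory, Series B}, 13:219--225, 1972.
\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol. Index coding with side information. \emph{IEEE Transactions on Information Theory}, 57:1479--1494, 2011.
\bibitem{BG} J. Brakensiek and V. Guruswami. The quest for strong inapproximability results with perfect completeness. \emph{ACM Transactions on Algorithms}, 17, 2021.
\bibitem{GS} V. Guruswami and S. Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. In \emph{Proc. ICALP}, 2020.
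\bibitem{DMR} I. Dinur, E. Mossel and O. Regev. Conditional hardness for approximate coloring. \emph{SIAM Journal on Computing}, 39:843--873, 2009.
\bibitem{DS} I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. \emph{Annals of Mathematics}, 162:439--485, 2005.
\bibitem{Fr} E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. \emph{Combinatorica}, 18:27--35, 1998.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{HM} J. Y. Halpern and Y. Moses. A guide to completeness and complexity for modal logics of knowledge and belief. \emph{Artificial Intelligence}, 54:319--379, 1992.
\bibitem{PT} R. Paige and R. E. Tarjan. Three partition refinement algorithms. \emph{SIAM Journal on Computing}, 16:973--989, 1987.
\bibitem{BEL} S. A. Burr, P. Erd\H{o}s and L. Lov\'asz. On graphs of Ramsey type. \emph{Ars Combinatoria}, 1:167--190, 1976.
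\bibitem{CKS} A. K. Chandra, D. C. Kozen and L. J. Stockmeyer. Alternation. \emph{Journal of the ACM}, 28:114--133, 1981.
\end{thebibliography}

\end{document}
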